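\documentclass[11pt,oneside]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,enumerate}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the error estimates for a hypothesis\\
testing problem for some linear SPDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the bounds of Cialenco and Xu on the Type~I and Type~II errors of a likelihood ratio test for the drift of a stochastic fractional heat equation, observed through $N$ Fourier modes on $[0,T]$. The Type~I bound comes from one pathwise comparison with the likelihood ratio of an intermediate drift. The Type~II bound comes from the definition of the test. No cumulant generating function or large deviation result is needed, the initial condition is arbitrary, and large $T$ and large $N$ are covered together. Each of the two original bounds involves a constant that is wrong for some parameter values. We prove the bounds for all parameter values with these constants corrected, and show by counterexamples that a correction is unavoidable.

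\bigskip
{\noindent\small
{\bf Keywords:} hypothesis testing for SPDEs; likelihood ratio; error estimates; change of measure; Ornstein--Uhlenbeck process.

\smallskip
\noindent{\bf MSC2020:} 60H15, 62M02, 62F03}
\end{abstract}

\section{Introduction}

Inference on the drift of a parabolic SPDE from finitely many Fourier modes goes back to \cite{HKR93}; see the surveys \cite{Lot09,Cia18}. Tests between two values $\theta_0<\theta_1$ of the drift were studied asymptotically by Cialenco and Xu in \cite{CX15}. In \cite{CX14} they gave an explicit likelihood ratio test, together with thresholds for the time horizon $T$ and the number of modes $N$ beyond which both errors obey explicit bounds. Their proof rests on \cite{CX15}, where the cumulant generating function of the log-likelihood ratio is found, for zero initial data, by solving a Feynman--Kac equation. This function is split into three terms, the measure is tilted at a saddle point, and the terms are estimated in turn. For a single Ornstein--Uhlenbeck process, related large deviation results are in \cite{BR02,GK08}.

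The purpose of this note is to prove the error bounds directly. The threshold of the test determines a drift $\tau\in(\theta_0,\theta_1)$. On the rejection region, the likelihood ratio of $\tau$ against $\theta_0$ is at least the reciprocal of the significance level, up to a boundary term. The Cauchy--Schwarz inequality dominates that term by a chi-square variable, and this gives the Type~I bound. The Type~II error is at most the threshold for the likelihood ratio, and this is already small enough.

Changing to an auxiliary drift is a classical way to compute Laplace transforms of Ornstein--Uhlenbeck functionals \cite[Chapter~17]{LS2}. The closest use known to us is by Bercu and Richou \cite[Lemma~B.1 and Theorem~3.1]{BR16}, who derive concentration inequalities for the maximum likelihood estimator from such a transform. Here the change of drift is applied to the rejection region itself, so the transform is never computed or optimized. The inequality used for the Type~II error is the standard one from Neyman--Pearson theory.

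The theorems of \cite{CX14} are false as printed for some parameter values, so they cannot be proved verbatim in general. We prove the following.
\begin{itemize}
\item The Type~I bound holds for all parameters once one of its three thresholds is multiplied by $(\theta_1+\theta_0)^2/(8\theta_0)^2$. For $\theta_1\le7\theta_0$ this contains the printed theorem. For large $\theta_1/\theta_0$ the printed theorem can fail.
\item The Type~II bound holds for all parameters once $\theta_0^2$ in its exponent is replaced by $\theta_0$, and then with a better constant and fewer hypotheses. For $\theta_0\ge9/16$ this contains the printed theorem. For every $\theta_0<1/4$ the printed theorem fails.
\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:LR} fix the model and recall its likelihood ratio. Section~\ref{sec:T} contains the whole proof, and Section~\ref{sec:N} restates the result for large $N$. The counterexamples, which the proof does not use, are in Section~\ref{sec:lower}. Section~\ref{sec:concl} compares the argument with the original one.

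\subsection{Setup of the problem}\label{sec:setup}

Let $G\subset\mathbb{R}^d$ be a bounded smooth domain. Let $(h_k)$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta h_k=\lambda_k^2h_k$, with $0<\lambda_1\le\lambda_2\le\cdots$. Consider
\[
\mathrm{d}U+\theta(-\Delta)^\beta U\dd t=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\dd w_k(t),\qquad U(0)=U_0,
\]
where $\theta,\beta,\sigma>0$, $\gamma\ge0$, the $w_k$ are independent standard Brownian motions, and $U_0$ is deterministic. The rescaled Fourier modes $x_k=\sigma^{-1}\lambda_k^{\beta+\gamma}(U,h_k)$ are independent and satisfy
\begin{equation}\label{eq:OU}
\mathrm{d}x_k=-\theta\lambda_k^{2\beta}x_k\dd t+\lambda_k^{\beta}\dd w_k .
\end{equation}
We observe $x_1,\dots,x_N$ on $[0,T]$, and write $\bP_\theta$ and $\bE_\theta$ for their law and its expectation. The hypotheses are $\mathscr{H}_0:\theta=\theta_0$ and $\mathscr{H}_1:\theta=\theta_1$, where $0<\theta_0<\theta_1$. A rejection region $R$ has Type~I error $\bP_{\theta_0}(R)$ and Type~II error $\bP_{\theta_1}(R^c)$. We fix a level $\alpha\in(0,1)$ and a tolerance $\varrho>0$, and put
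\[
M=\sum_{k=1}^N\lambda_k^{2\beta},\qquad S=MT,\qquad b=-\ln\alpha,\qquad
\delta=\frac{\theta_1-\theta_0}{\theta_1+\theta_0}.
\]

\subsection{The likelihood ratio}\label{sec:LR}

Let
\[
X=\sum_{k=1}^N\bigl(x_k(T)^2-x_k(0)^2\bigr),\qquad
Q=\sum_{k=1}^N\lambda_k^{2\beta}\int_0^Tx_k(t)^2\dd t .
\]
By Girsanov's theorem \cite[Theorem~7.7]{LS1}, applied to each mode, the measures $\bP_\theta$ are equivalent, and $L_\theta=\mathrm{d}\bP_\theta/\mathrm{d}\bP_{\theta_0}$ satisfies
\[
\ln L_\theta=-(\theta-\theta_0)\sum_{k=1}^N\int_0^Tx_k\dd x_k-\frac{\theta^2-\theta_0^2}{2}\,Q .
\]
It\^o's formula gives $2\sum_k\int_0^Tx_k\dd x_k=X-S$, so
\begin{equation}\label{eq:L}
\ln L_\theta=\frac{\theta-\theta_0}{2}\bigl(S-X-(\theta+\theta_0)Q\bigr),\qquad\theta>0 .
\end{equation}

\section{The case of large times}\label{sec:T}

The test of \cite{CX14} is $R_T^0=\{\ln L_{\theta_1}\ge\eta T\}$, where
\begin{equation}\label{eq:eta}
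\eta=-\frac{(\theta_1-\theta_0)^2}{4\theta_0}M
+\frac{\theta_1^2-\theta_0^2}{2\theta_0^2}
\left(\sqrt{\frac{\theta_0Mb}{T}+\frac{b^2}{T^2}}-\frac bT\right).
\end{equation}
The thresholds used there are
\begin{align*}
T_1&=\frac{256\,\theta_0b}{(\theta_1-\theta_0)^2M},&
T_2&=\frac{16\,b}{\theta_0M},\\
T_3&=\frac{16(1+\varrho)^2\theta_0(\theta_1-\theta_0)^2(N+1)^2b}{\varrho^2(\theta_1+\theta_0)^4M},&
T_4&=\frac{16(\theta_1^2+16\theta_0^2)\,b}{\theta_0(\theta_1-\theta_0)^2M}.
\end{align*}
Theorems~2.1 and~2.2 of \cite{CX14} assert, respectively, that
\begin{align}
T\ge\max\{T_1,T_2,T_3\}\quad&\Longrightarrow\quad
\bP_{\theta_0}(R_T^0)\le(1+\varrho)\alpha,\tag{I}\label{eq:I}\\
T\ge\max\{T_2,T_3,T_4\}\quad&\Longrightarrow\quad
1-\bP_{\theta_1}(R_T^0)\le(1+\varrho)\exp\Bigl(-\frac{(\theta_1-\theta_0)^2}{16\theta_0^2}MT\Bigr).
\tag{II}\label{eq:II}
\end{align}

To remove the square root from \eqref{eq:eta}, put $s=\sqrt{b/(\theta_0S)}$ and $q=2\bigl(\sqrt{s^2+s^4}-s^2\bigr)$. Then $q$ is the positive root of $q^2=4s^2(1-q)$, so $0<q<\min\{1,2s\}$. Substituting $b=\theta_0Ss^2$ in \eqref{eq:eta} gives
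\begin{equation}\label{eq:etaq}
\eta T=\frac{\theta_1^2-\theta_0^2}{4\theta_0}\,(q-\delta)\,S .
\end{equation}

We begin with the Type~I error.

\begin{theorem}\label{th:I}
If
\begin{equation}\label{eq:req}
T\ge\max\Bigl\{T_1,\ T_2,\ \Bigl(\frac{\theta_1+\theta_0}{8\theta_0}\Bigr)^2T_3\Bigr\},
\end{equation}
then $\bP_{\theta_0}(R_T^0)\le(1+\varrho)\alpha$. In particular, \eqref{eq:I} holds as printed whenever $\theta_1\le7\theta_0$.
\end{theorem}

\begin{proof}
In terms of $s$, the three conditions in \eqref{eq:req} read
\begin{equation}\label{eq:reqs}
16s\theta_0\le\theta_1-\theta_0,\qquad 4s\le1,\qquad
\frac{N+1}{2}\,\delta s\le\frac{\varrho}{1+\varrho}.
\end{equation}
Let $\tau=\theta_0/(1-q)$. The first two conditions give $q\theta_1<2s\theta_0+2s(\theta_1-\theta_0)<\theta_1-\theta_0$, and hence $\theta_0<\tau<\theta_1$. The equation for $q$ says that $(\tau-\theta_0)^2S/(4\tau)=b$.

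With $q=1-\theta_0/\tau$, formula \eqref{eq:etaq} becomes
$\eta T=\frac{\theta_1-\theta_0}{2}\bigl(S-(\theta_1+\theta_0)\frac{S}{2\tau}\bigr)$.
Comparing with \eqref{eq:L}, we find
\[
R_T^0=\Bigl\{Q\le\frac{S}{2\tau}-\frac{X}{\theta_1+\theta_0}\Bigr\}.
\]
Insert this bound for $Q$ in \eqref{eq:L} with $\theta=\tau$. On $R_T^0$ we get
\[
\ln L_\tau\ge\frac{(\tau-\theta_0)^2}{4\tau}S-\kappa X=b-\kappa X,
\qquad\text{where}\quad
\kappa=\frac{(\tau-\theta_0)(\theta_1-\tau)}{2(\theta_1+\theta_0)}>0 .
\]
Therefore
\begin{equation}\label{eq:key}
\bP_{\theta_0}(R_T^0)=\bE_\tau\bigl[L_\tau^{-1}\one_{R_T^0}\bigr]\le\alpha\,\bE_\tau e^{\kappa X}.
\end{equation}

Under $\bP_\tau$, equation \eqref{eq:OU} gives
\[
x_k(T)=r_k\,x_k(0)+\sqrt{1-r_k^2}\;\frac{\xi_k}{\sqrt{2\tau}},\qquad r_k=e^{-\tau\lambda_k^{2\beta}T},
\]
with independent standard normal $\xi_k$. By Cauchy--Schwarz, $x_k(T)^2\le x_k(0)^2+\xi_k^2/(2\tau)$, so $X\le\sum_k\xi_k^2/(2\tau)$. Since $\kappa/\tau\le q\delta/2\le\delta s<1$, the Gaussian integral, Bernoulli's inequality and \eqref{eq:reqs} yield
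\[
\bE_\tau e^{\kappa X}\le\Bigl(1-\frac\kappa\tau\Bigr)^{-N/2}
\le(1-\delta s)^{-(N+1)/2}
\le\Bigl(1-\frac{N+1}{2}\,\delta s\Bigr)^{-1}\le1+\varrho.\qedhere
\]
\end{proof}

The Type~II error needs neither \eqref{eq:L} nor the tolerance $\varrho$.

\begin{theorem}\label{th:II}
If $T\ge T_4$, then
\begin{equation}\label{eq:typeII}
1-\bP_{\theta_1}(R_T^0)\le\exp\Bigl(-\frac{(\theta_1-\theta_0)^2}{9\theta_0}MT\Bigr).
\end{equation}
In particular, \eqref{eq:II} holds for all parameters with $16\theta_0$ in place of $16\theta_0^2$, and it holds as printed whenever $\theta_0\ge9/16$.
\end{theorem}

\begin{proof}
Outside $R_T^0$ we have $L_{\theta_1}<e^{\eta T}$. Hence, by \eqref{eq:etaq},
\begin{equation}\label{eq:NP}
1-\bP_{\theta_1}(R_T^0)=\bE_{\theta_0}\bigl[L_{\theta_1}\one_{(R_T^0)^c}\bigr]\le e^{\eta T}
=\exp\Bigl(-\frac{(\theta_1-\theta_0)^2}{4\theta_0}\Bigl(1-\frac q\delta\Bigr)S\Bigr).
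\end{equation}
The condition $T\ge T_4$ reads $4s\sqrt{\theta_1^2+16\theta_0^2}\le\theta_1-\theta_0$. By Cauchy--Schwarz,
\[
\frac q\delta<\frac{2s}{\delta}\le\frac{\theta_1+\theta_0}{2\sqrt{\theta_1^2+16\theta_0^2}}
\le\frac{\sqrt{17}}{8}<\frac59 .\qedhere
\]
\end{proof}

\begin{remark}
The proof of Theorem~\ref{th:I} uses $T_1$ and $T_2$ only to obtain $2s\theta_1\le\theta_1-\theta_0$. They can therefore be replaced by the single smaller threshold $4\theta_1^2b/(\theta_0(\theta_1-\theta_0)^2M)$. In the numerical example of \cite{CX14}, where $\theta_0=0.1$, $\theta_1=0.2$, $N=3$, $M=14$, $\alpha=0.05$ and $\varrho=0.1$, this lowers the required time from about $818$ to $116$.
\end{remark}

\section{The case of large number of Fourier modes}\label{sec:N}

For fixed $T$, the test of \cite{CX14} is $R_N^0=\{\ln L_{\theta_1}\ge\zeta M\}$, where $\zeta$ is the right side of \eqref{eq:eta} with $M$ and $T$ interchanged. The next result is \cite[Theorem~3.1]{CX14} with the same two corrections.

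\begin{theorem}\label{th:N}
\begin{enumerate}[(i)]
\item If
\[
M\ge\frac{16b}{\theta_0T}\max\Bigl\{\frac{16\theta_0^2}{(\theta_1-\theta_0)^2},1\Bigr\}
\quad\text{and}\quad
\frac{M}{(N+1)^2}\ge\frac{(1+\varrho)^2\delta^2b}{4\varrho^2\theta_0T},
\]
then $\bP_{\theta_0}(R_N^0)\le(1+\varrho)\alpha$.
\item If $M\ge\dfrac{16(\theta_1^2+16\theta_0^2)b}{\theta_0(\theta_1-\theta_0)^2T}$, then $1-\bP_{\theta_1}(R_N^0)$ is at most the right side of \eqref{eq:typeII}.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:etaq}, $\eta T$ depends on $M$ and $T$ only through their product. Thus $\zeta M=\eta T$ and $R_N^0=R_T^0$. The hypotheses are those of Theorems~\ref{th:I} and~\ref{th:II}, rearranged.
\end{proof}

In the same way, the two parts of the printed \cite[Theorem~3.1]{CX14} are rearrangements of \eqref{eq:I} and \eqref{eq:II}.

\section{Lower bounds and counterexamples}\label{sec:lower}

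We now show that \eqref{eq:I} and \eqref{eq:II} do need correcting. Throughout this section $U_0=0$, and
\[
v_k=\bE_{\theta_0}x_k(T)^2=\frac{1-e^{-2\theta_0\lambda_k^{2\beta}T}}{2\theta_0},\qquad m=\sum_{k=1}^Nv_k .
\]

\begin{proposition}\label{pr:lower}
\begin{enumerate}[(i)]
\item If $c>0$ and $\delta m\ge(2\sqrt b+c)\sqrt{S/\theta_0}$, then $\bP_{\theta_0}(R_T^0)\ge1-6/c^2$.
\item For fixed $N$,
\[
\lim_{T\to\infty}\frac1{MT}\ln\bigl(1-\bP_{\theta_1}(R_T^0)\bigr)=-\frac{(\theta_1-\theta_0)^2}{4\theta_0}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We work under $\bP_{\theta_0}$. Let $Y=\sum_{k=1}^N\lambda_k^\beta\int_0^Tx_k\dd w_k$ and $Z=\delta X-2Y$. It\^o's formula gives $2\theta_0Q=S-X+2Y$. Then \eqref{eq:L} and \eqref{eq:etaq} give, as in \cite[Section~4.1]{CX14},
\begin{equation}\label{eq:Z}
\ln L_{\theta_1}=\frac{\theta_1^2-\theta_0^2}{4\theta_0}(Z-\delta S),\qquad R_T^0=\{Z\ge qS\}.
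\end{equation}
Since $v_k\le\min\{\lambda_k^{2\beta}T,1/(2\theta_0)\}$, we have $\operatorname{Var}X=2\sum_kv_k^2\le S/\theta_0$. Also $\operatorname{Var}Y=\bE_{\theta_0}Q\le S/(2\theta_0)$. So $Z$ has mean $\delta m$ and variance at most $(1+\sqrt2)^2S/\theta_0<6S/\theta_0$. By Chebyshev's inequality,
\begin{equation}\label{eq:Cheb}
\bP_{\theta_0}\bigl(Z\le\delta m-c\sqrt{S/\theta_0}\bigr)\le6/c^2 .
\end{equation}
Part (i) follows, because $qS<2sS=2\sqrt{bS/\theta_0}$.

In (ii), the upper bound is \eqref{eq:NP}, since $q\to0$. For the lower bound, put $p=(1-\alpha)/2$. Theorem~\ref{th:I} with $\varrho=p/\alpha$ shows that $(R_T^0)^c$ has probability at least $p$ for large $T$. Choose $c$ with $6/c^2=p/2$. By \eqref{eq:Cheb}, the event $(R_T^0)^c\cap\{Z>-c\sqrt{S/\theta_0}\}$ has probability at least $p/2$. Integrating $L_{\theta_1}$ over it and using \eqref{eq:Z}, we get
\[
1-\bP_{\theta_1}(R_T^0)\ge\frac p2\exp\Bigl(-\frac{(\theta_1-\theta_0)^2}{4\theta_0}S-C\sqrt S\Bigr),
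\]
with $C$ independent of $T$.
\end{proof}

Part (ii) is an instance of Stein's lemma; see \cite{GK08} for results of this kind for one mode. It shows that \eqref{eq:II} fails for large $T$ whenever $16\theta_0^2<4\theta_0$, that is, whenever $\theta_0<1/4$. Part (i) gives a counterexample to \eqref{eq:I}.

\begin{example}
Take $G=(0,\pi)$, $\beta=\sigma=1$ and $\gamma=0$, so that $\lambda_k=k$. Let
\[
\theta_0=1,\quad\theta_1=10^4,\quad\alpha=0.05,\quad\varrho=0.1,\quad N=2000,\quad T=\frac1{2N^2}.
\]
Then $b<3$ and $S=(N+1)(2N+1)/(12N)>333$. On the other hand,
\[
MT_1<1,\qquad MT_2<48,\qquad MT_3<16\cdot121\cdot2001^2\cdot3\cdot10^{-8}<233 .
\]
So the hypothesis of \eqref{eq:I} holds, and \eqref{eq:I} claims a Type~I error of at most $0.055$. But $1-e^{-y}\ge y/2$ on $[0,1]$ and $2k^2T\le1$, so $m\ge S/2$. Hence
\[
\delta m/\sqrt S\ge0.99\sqrt{333}/2>9>2\sqrt b+5,
\]
and Proposition~\ref{pr:lower}(i) shows that the Type~I error exceeds $3/4$.
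\end{example}

\begin{remark}
The corrected threshold has the right order. Up to a factor depending only on $\alpha$ and $\varrho$, the third condition in \eqref{eq:req} is $MT\ge\delta^2N^2/\theta_0$. Conversely, if $2\theta_0\lambda_1^{2\beta}T\ge1$, then $m\ge N/(4\theta_0)$, and Proposition~\ref{pr:lower}(i) with $c=4$ gives
\[
MT\le\frac{\delta^2N^2}{64(\sqrt b+2)^2\,\theta_0}\quad\Longrightarrow\quad\bP_{\theta_0}(R_T^0)\ge\frac58 .
\]
\end{remark}

\section{Concluding remarks}\label{sec:concl}

\noindent\textsc{On the original proof.}
For $U_0=0$, the proof in \cite{CX14} estimates the Chernoff bound
$A=\bE_{\theta_0}\exp\bigl(\epsilon(\ln L_{\theta_1}-\eta T)\bigr)$
at the saddle point, which in our notation is $\epsilon=(\tau^2-\theta_0^2)/(\theta_1^2-\theta_0^2)$. By \eqref{eq:L} the exponent equals $\ln L_\tau-b+\kappa X$, so $A$ is the right side of \eqref{eq:key}. The shorter argument thus starts from the same bound.

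The error behind \eqref{eq:I} is in the lower estimate for $\mathcal{D}_0(\epsilon)-1$ in the proof of \cite[Theorem~2.1]{CX14}. Its second inequality requires $\epsilon\ge\theta_0/(\theta_1+\theta_0)$, while the opposite is assumed there. The $\theta_0^2$ in \eqref{eq:II} appears to be a misprint, since it makes the exponent depend on the unit of time.

\bigskip
\noindent\textsc{On the range $\theta_1\le7\theta_0$.}
No estimate of $A$ can give \eqref{eq:I} for all $N$ and $\varrho$ beyond this range. Indeed, fix $N$, take $T=T_3$ and let $\varrho\to0$. Then $T\to\infty$, $r_k\to0$ and $\kappa/\tau\sim\delta s$, so
\[
\frac A\alpha-1=\prod_{k=1}^N\Bigl(1-\frac\kappa\tau(1-r_k^2)\Bigr)^{-1/2}-1
\sim\frac{N\delta s}{2}\sim\frac{N}{N+1}\cdot\frac{\theta_1+\theta_0}{8\theta_0}\,\varrho .
\]
For $\theta_1>7\theta_0$ and large $N$, the coefficient of $\varrho$ exceeds $1$. We have not determined the exact set of parameters for which \eqref{eq:I} and \eqref{eq:II} happen to be true as printed.

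\bigskip
\noindent\textsc{On the case $\beta/d\le1/2$.}
A footnote in \cite[Section~3]{CX14} leaves open the control of the errors in $N$ when $\beta/d\le1/2$. Theorem~\ref{th:N}(ii) controls the Type~II error for every $\beta$ and $d$. For $\beta/d<1/2$, $U_0=0$ and fixed $T$, Weyl's law gives $M=o(N^2)$, while $m\ge Nv_1$. By Proposition~\ref{pr:lower}(i), the Type~I error of $R_N^0$ then tends to $1$ as $N\to\infty$.

\end{document}
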